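\documentclass[final,5p,times,twocolumn]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\AC}{\mathrm{AC}^0}
\newcommand{\ACP}{\mathrm{AC}^0[2]}
\newcommand{\PL}{{\oplus}\mathrm{L}}
\newcommand{\coNP}{\mathrm{coNP}}
\newcommand{\IMP}{\mathrm{IMP}}
\newcommand{\SPAN}{\mathrm{SPAN}}
\newcommand{\OR}{\mathrm{OR}}
\newcommand{\MOD}{\mathrm{MOD}}
\newcommand{\F}{\mathbb{F}_2}
\newcommand{\red}{\leq_{\mathrm{m}}}
\newcommand{\eqv}{\equiv_{\mathrm{m}}}
\newcommand{\unitv}{\mathbf{e}}

\begin{document}

\begin{frontmatter}
\title{The Complexity of Propositional Implication with Few Premises}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For formulae built from exclusive-or, implication is $\PL$-complete, but
with a single premise it lies in $\ACP$. This paper asks how many premises
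a reduction can save. For well-formed inputs over connectives without
fictive arguments, and for nondecreasing, easily computable bounds $k$ and
$\ell$, we determine exactly when the problem with $k(n)$ premises $\AC$
many-one reduces to the problem with $\ell(n)$ premises. In the exclusive-or
fragments this happens iff $k(n)\le \ell(n^c)+c$ for some constant $c$, and
in the negation fragments iff $k(n)\le c\cdot\ell(n^c)$. The core is a sharp
algebraic statement: for sufficiently long vectors over $\F$, a polynomial
map of degree $d$ that preserves span membership can save $d-1$ vectors and
no more. We also show that the exclusive-or problem is in $\ACP$ iff $k$ is
at most polylogarithmic, and that $\ACP$ has no complete problem under
$\AC$ many-one reductions.
\end{abstract}
\end{frontmatter}

\section{Introduction}

How hard it is to reason in propositional logic depends on the connectives
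that are available. H.~Lewis made this precise for satisfiability
\cite{lewis}, using Post's description of all clones of Boolean functions
\cite{post}. Classifications of the same kind were later obtained for
equivalence \cite{reith}, formula evaluation \cite{schnoor}, and many other
problems. They typically produce only finitely many complexity degrees, a
phenomenon for which Thomas \cite{thomas} gives a general explanation.

The implication problem $\IMP(B)$ asks whether a set $\Gamma$ of formulae
over the connectives $B$ implies another such formula. Beyersdorff, Meier,
Thomas, and Vollmer \cite{bmtv} proved that it is $\coNP$-complete or in
$\AC$, except in two groups of fragments. In those based on exclusive-or it
is $\PL$-complete, and in those based on negation it is in $\ACP$. They also
found that for exclusive-or the problem drops to $\ACP$ if $\Gamma$ is a
singleton. For the cases in $\ACP$ they obtained completeness only under
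constant-depth Turing reductions, and they remarked that no problem is known
to be complete for $\ACP$ under $\AC$ many-one reductions.

If conjunction is available, any number of premises can be merged into one.
Without it, premises become a resource, and we ask \emph{how many of them a
reduction can save}. Let $\IMP_k(B)$ be the implication problem with at most
$k(n)$ premises in inputs of length $n$. We assume that inputs are
well-formed, that connectives have no fictive arguments, and that the bounds
are nondecreasing and computable in $\AC$. For both groups of fragments we
determine all $\AC$ many-one reducibilities between these problems. Apart
from the effect of padding, a reduction can save a constant \emph{factor} in
the negation fragments, but only a constant \emph{number} of premises in the
exclusive-or fragments. For example, $2\log\log n$ premises are as hard as
$\log\log n$ premises for negation, and strictly harder for exclusive-or.
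We further show that the exclusive-or problem is in $\ACP$ exactly for
bounds that are at most polylogarithmic, and that no single problem in
$\ACP$ is hard for all these cases. Hence $\ACP$ has no complete problem
under $\AC$ many-one reductions. No unproven complexity assumption is used.

The closest earlier technique is due to Agrawal, Allender, and Rudich
\cite{aar}. Their Gap Theorem uses a redundant encoding and a random
restriction to turn $\AC$ reductions into $\mathrm{NC}^0$ reductions.
Agrawal et~al.\ \cite{aaipr} built on it to construct an
$\mathrm{NP}$-complete set that is not complete under $\AC$ reductions. We
borrow this technique to replace reductions by polynomial maps of constant
degree. From there, bounds up to a constant factor are easy, and the result
on complete problems is a short application of Smolensky's lower bound
\cite{smolensky}, although we know of no earlier statement of it. The main
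work lies in the additive bound, Theorem~\ref{thm:span}.

\section{Preliminaries}\label{sec:prelim}

The class $\AC$ is given by logtime-uniform circuits of polynomial size and
constant depth with $\neg$-gates and unbounded fan-in $\land$- and
$\lor$-gates. Adding unbounded fan-in $\oplus$-gates yields $\ACP$. A
language is in $\PL$ if membership is determined by the parity of the number
of accepting paths of a logspace machine. $\MOD_2$ is the set of binary
words with an odd number of ones.

We write $A\red A'$ if some $\AC$ circuit family maps yes-instances of $A$
to yes-instances of $A'$ and no-instances to no-instances, and $A\eqv A'$ if
this holds in both directions. Hardness and completeness refer to $\red$
unless stated otherwise. The reductions that we construct are uniform,
whereas our proofs that a reduction does not exist also exclude non-uniform
ones.

Let $B$ be a finite set of Boolean functions and $[B]$ the clone that it
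generates. As in \cite{bmtv}, let $\mathsf{L}=[\{\oplus,1\}]$,
$\mathsf{L}_2=[\{x\oplus y\oplus z\}]$, $\mathsf{N}=[\{\neg,1\}]$, and
$\mathsf{N}_2=[\{\neg\}]$. We say that $B$ is
\begin{itemize}\itemsep0pt
\item of \emph{linear type} if
  $\mathsf{L}_2\subseteq[B]\subseteq\mathsf{L}$, and
\item of \emph{negation type} if
  $\mathsf{N}_2\subseteq[B]\subseteq\mathsf{N}$.
\end{itemize}

Below $\mathrm{TC}^0$ one has to be explicit about syntax. Formulae are
strings in prefix notation, variables have binary names, and blanks may be
inserted between symbols and at the end of the input. Premises are given as
a consecutively numbered list, possibly with repetitions. To keep the cost
of parsing out of the problem, we make two conventions. First, inputs are
promised to be well-formed, so a problem belongs to a class if some language
in the class agrees with it on all its instances. Second, every connective
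depends on all of its arguments, so constants are nullary.

We use the following known results.
\begin{itemize}\itemsep0pt
\item \emph{Switching lemma} \cite{hastad,beame}. There is a constant $c_0$
with the following property. Leave each variable of a CNF or DNF of width
$w$ free with probability $p$ and otherwise fix it uniformly, all
independently. Then the resulting function has a decision tree of depth at
most $t$, except with probability at most $(c_0pw)^t$.
\item \emph{Smolensky's theorem} \cite{smolensky}. For fixed $h$, depth-$h$
circuits over $\{\land,\lor,\neg,\oplus\}$ that decide whether the sum of
$m$ bits is divisible by $3$ have size $2^{\Omega(m^{1/(2h)})}$.
\item \emph{Chevalley's theorem} \cite{chevalley}. If polynomials in $s$
variables over $\F$ vanish at $0$ and their degrees sum to less than $s$,
then they have a nonzero common zero.
\end{itemize}

\section{Polynomial Maps}\label{sec:poly}

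We identify a function $\F^m\to\F$ with its multilinear polynomial and give
the zero polynomial degree $-1$. Affine substitutions do not increase the
degree, so it is well defined on every finite vector space over $\F$. A
\emph{degree-$d$ map} is a map whose coordinates have degree at most $d$.
Note that such a map on $\F^{d+1}$ sums to zero over its domain.

Let $\SPAN$ be the set of matrices over $\F$ whose first row is a linear
combination of the other rows. A \emph{certificate} for $X$ is a row vector
$b$ with first coordinate $1$ and $bX=0$. Then $X\in\SPAN$ iff $X$ has a
certificate, and $X\notin\SPAN$ iff $X\lambda=\unitv_1$ for some $\lambda$,
where $\unitv_1$ is the first unit column. Let $\OR$ be the set of nonzero
vectors. A \emph{degree-$d$ reduction} between such sets is a degree-$d$ map
that preserves membership and non-membership.

\begin{theorem}\label{thm:span}
Let $d,q,r\ge1$ and $s\ge d(2d+6)^{d+1}q^{d+3}$. There is a degree-$d$
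reduction from $\SPAN$ on $r\times s$ matrices to $\SPAN$ on matrices with
$q$ rows (and any number of columns) iff $r\le q+d-1$.
\end{theorem}

The difficulty is that certificates for the image may depend on the input
in an arbitrary way. The matrices with a fixed certificate form a vector
space, and this space is covered by $2^{q-1}$ algebraic sets, one for each
possible certificate of the image. If the space were irreducible, one
certificate would serve for all of it, and we could count certificates. Over
$\F$ this argument is not available. We show instead that one certificate
serves on a set that contains $0$ and is defined by few equations.

The proof takes three lemmas. As zero rows can be added freely, the first of
them gives the ``if'' direction.

\begin{lemma}\label{lem:save}
For all $d,q,s\ge1$ there is a degree-$d$ reduction from $\SPAN$ on
$(q+d-1)\times s$ matrices to $\SPAN$ on $q\times(s+1)^d$ matrices.
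\end{lemma}

\begin{proof}
Let the rows be $x_1,\dots,x_q,v_1,\dots,v_{d-1}$, and let $V$ be the span
of the $v_j$. Let $\lambda$ run through the $(s+1)^d$ ordered sums of $d$
columns each of which is zero or a unit column. For a row $w$ put
\[
  \Phi(w):=\Bigl((w\lambda)\prod_{j<d}(1+v_j\lambda)\Bigr)_\lambda .
\]
For fixed $v_j$, this map is linear in $w$ and vanishes on $V$. If
$w\notin V$, then the $d$ equations $w\lambda=1$ and $v_j\lambda=0$ have a
solution, and hence one with at most $d$ ones. Thus the kernel of $\Phi$ is
exactly $V$, and the matrix with rows $\Phi(x_1),\dots,\Phi(x_q)$ is in
$\SPAN$ iff the input is.
\end{proof}

The sequence constructed in the next proof resembles the one in the usual
proof of Folkman's finite sums theorem \cite{grs}.

\begin{lemma}\label{lem:local}
Let $G$ be a finite vector space over $\F$ and let $P$ be a degree-$d$ map
from $G$ to matrices with $q$ rows such that $P(x)\in\SPAN$ for all $x\in G$.
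Then there is a set $Z$ with $0\in Z\subseteq G$, defined by at most
$(d+3)^{d+1}q^{d+3}$ equations of degree at most $d$, such that the matrices
$P(x)$, $x\in Z$, have a common certificate.
\end{lemma}

\begin{proof}
Let $T:=(d+1)q+1$. We construct linear spaces of polynomials
$R_0\subseteq\dots\subseteq R_T$, starting with $R_0:=\{0\}$, and put
\[
  Z_t:=\{x\in G\mid f(x)=f(0)\text{ for all }f\in R_t\}.
\]
For $t=1,\dots,T$, choose $u_t\in Z_{t-1}$ such that the rank of $P(u_t)$ is
maximal. Let $a_t$ be a certificate for $P(u_t)$, and let $J_t$ index a
basis of its columns. If $y\in Z_{t-1}$ and $P(y)$ agrees with $P(u_t)$ in
the columns $J_t$, then by maximality these columns span all columns of
$P(y)$, and so $a_tP(y)=0$.

Let $H_t$ be the span of $u_1,\dots,u_t$. Let $R_t$ be spanned by the
polynomials $x\mapsto p(x+h)$, where $h\in H_t$ and $p$ is an entry of $P$
in a column from $J_1\cup\dots\cup J_t$. Since $R_t$ is invariant under
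translation by $H_t$,
\begin{equation}\label{eq:shift}
  f(h+z)=f(h)\quad\text{for }f\in R_t,\ h\in H_t,\ z\in Z_t.
\end{equation}

We take $Z:=Z_T$, which contains $0$. For each of the at most $Tq^2$ entries
$p$ involved, expand $p(x+\sum_j\varepsilon_ju_j)$ as a polynomial in
$\varepsilon\in\F^T$. There are at most $(T+1)^d$ monomials, and their
coefficients span all translates of $p$ by $H_T$. Therefore
\[
  \dim R_T\le q^2(T+1)^{d+1}\le(d+3)^{d+1}q^{d+3},
\]
and a basis of $R_T$ provides the equations for $Z$.

For $x\in Z$ and $1\le t\le T+1$ define
\[
  P_{x,t}(\varepsilon_t,\dots,\varepsilon_T):=
  P\Bigl(x+\sum_{j\ge t}\varepsilon_ju_j\Bigr).
\]
We claim that, for $t\le T$,
\begin{equation}\label{eq:half}
  a_tP_{x,t}(1,\varepsilon_{t+1},\dots,\varepsilon_T)=0 .
\end{equation}
Let $y:=x+u_t+\sum_{j>t}\varepsilon_ju_j$ and $f\in R_t$. By
\eqref{eq:shift}, the value $f(y)$ does not change if we delete from $y$
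first the summand $x\in Z_T$ and then the summands
$\varepsilon_ju_j\in Z_{j-1}$ for $j=T,\dots,t+1$, in this order. So
$f(y)=f(u_t)$. For $f\in R_{t-1}$ this gives $y\in Z_{t-1}$. For the entries
of $P$ in the columns $J_t$, it shows that $P(y)$ and $P(u_t)$ agree there.
Hence $a_tP(y)=0$, as claimed.

For a row vector $a\in\F^q$, let $\delta_t(a)$ be the largest degree in the
variables $\varepsilon_j$ of a coordinate of $aP_{x,t}$, taken over all
$x\in Z$. Then $-1\le\delta_{t+1}(a)\le\delta_t(a)\le d$. The $d+1$ sets
\[
  A_{t,i}:=\{a\in\F^q\mid\delta_t(a)\le i\},\qquad -1\le i<d,
\]
are subspaces, and $A_{t,i}\subseteq A_{t+1,i}$. The sum of their dimensions
lies between $0$ and $(d+1)q=T-1$. Thus for some $t\le T$ we have
$A_{t,i}=A_{t+1,i}$ for all $i$, that is, $\delta_t=\delta_{t+1}$.

On the other hand, \eqref{eq:half} says that
\[
  a_tP_{x,t}=(1+\varepsilon_t)\cdot a_tP_{x,t+1}
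  \quad\text{for all }x\in Z,
\]
and $\varepsilon_t$ does not occur in $P_{x,t+1}$. If some $a_tP_{x,t+1}$
were nonzero, we would get $\delta_t(a_t)=\delta_{t+1}(a_t)+1$. So they all
vanish. Setting every $\varepsilon_j$ to $0$ yields $a_tP(x)=0$ for all
$x\in Z$.
\end{proof}

\begin{lemma}\label{lem:rigid}
Let $d,q\ge1$ and $s\ge d(2d+6)^{d+1}q^{d+3}$. If $r\ge q+d$, then there is
no degree-$d$ reduction from $\SPAN$ on $r\times s$ matrices to $\SPAN$ on
matrices with $q$ rows.
\end{lemma}

\begin{proof}
Suppose that $P$ is such a reduction. For each of the $2^{r-1}$ vectors
$b\in\F^r$ with first coordinate $1$, the space $G_b:=\{X\mid bX=0\}$ is
contained in $\SPAN$. Apply Lemma~\ref{lem:local} to $P$ on $G_b$ to obtain
a set $Z_b\subseteq G_b$ and a common certificate $a(b)$.

There are $2^{q-1}$ possible values for $a(b)$, so one value $a$ is taken at
least $2^{r-q}\ge2^d$ times. A space of dimension at most $d$ contains at
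most $2^{d-1}$ vectors with first coordinate $1$. Hence there are linearly
independent vectors $b_0,\dots,b_d$ with $a(b_i)=a$. Choose columns
$\xi_0,\dots,\xi_d$ such that $b_i\xi_j=1$ iff $i=j$, and put
\[
  \eta_S:=\unitv_1+\sum_{j\in S}\xi_j
  \quad\text{for }S\subseteq\{0,\dots,d\}.
\]
If $i\in S$, then $b_i\eta_S=1+1=0$. In this case the $r\times s$ matrix
$\eta_Su$ lies in $G_{b_i}$ for every row $u\in\F^s$. Now consider the
conditions
\[
  \eta_Su\in Z_{b_{\min S}}\quad\text{for all }S\ne\emptyset .
\]
They amount to fewer than $2^{d+1}(d+3)^{d+1}q^{d+3}$ equations of degree at
most $d$ in $u$, and $u=0$ satisfies them. By Chevalley's theorem, so does
some $u\ne0$. For this $u$ we have $aP(\eta_Su)=0$ whenever $S\ne\emptyset$.

The vector $aP(\eta_Su)$ is a degree-$d$ map of the $d+1$ bits that describe
$S$. It therefore sums to zero over all $S$, and the remaining term
$aP(\unitv_1u)$ vanishes as well. Thus $P(\unitv_1u)\in\SPAN$. But the only
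nonzero row of $\unitv_1u$ is the first one, so $\unitv_1u\notin\SPAN$, a
contradiction.
\end{proof}

This completes the proof of Theorem~\ref{thm:span}. Reductions involving
$\OR$ are much easier to analyse.

\begin{lemma}\label{lem:or}
Let $d,q,r,s\ge1$.
\begin{enumerate}\itemsep0pt
\item $\OR$ on $dq$ bits has a degree-$d$ reduction to $\OR$ on $q$ bits,
which has a degree-$1$ reduction to $\SPAN$ on $q\times1$ matrices.
\item If $\OR$ on $r$ bits has a degree-$d$ reduction to $\SPAN$ on matrices
with $q$ rows, or to $\OR$ on $q$ bits, then $r\le dq$.
\item If $\SPAN$ on $r\times s$ matrices has a degree-$d$ reduction to $\OR$
on any number of bits, then $s\le d$.
\end{enumerate}
\end{lemma}

\begin{proof}
For~1, take disjunctions of groups of $d$ bits, and note that a column $y$
is nonzero iff $y+\unitv_1\in\SPAN$.

For the other claims, recall that the indicator function of $0\in\F^m$ has
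degree $m$. In~2 we may assume, by~1, that the reduction $P$ goes to
$\SPAN$. Choose $\lambda$ with $P(0)\lambda=\unitv_1$. The condition
$P(y)\lambda=\unitv_1$ is expressed by a product of $q$ polynomials of
degree at most $d$, and it holds only for $y=0$. Hence $r\le dq$. In~3, set
all rows but the first to zero. Some output bit is $1$ if the first row is
zero, and this bit is $0$ otherwise. Hence $s\le d$.
\end{proof}

\section{The Complexity of the Bounded-Premise Implication Problem}

A \emph{premise bound} is a nondecreasing integer function $k$ with
$1\le k(n)\le n$ such that $k(n)$ is computable from $1^n$ in $\AC$. In
examples, finitely many values are tacitly adjusted. The
\emph{bounded-premise implication problem} is the following.

\begin{center}
\begin{tabular}{lp{0.68\linewidth}}
\textit{Problem}: & $\IMP_k(B)$\\
\textit{Instance}: & A list $\Gamma$ of at most $k(n)$ $B$-formulae and a
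  $B$-formula $\varphi$, where $n$ is the length of the input.\\
\textit{Question}: & Is $\varphi$ implied by $\Gamma$?
\end{tabular}
\end{center}

The bound $k(n)=n$ gives $\IMP(B)$, and $k(n)=1$ gives the singleton-premise
problem $\IMP'(B)$. If $B$ is neither of linear nor of negation type, then
by \cite{bmtv} the bound is irrelevant: $\IMP_k(B)$ is $\coNP$-complete for
all $k$, or in $\AC$ for all $k$. The following theorem covers the remaining
sets.

\begin{theorem}\label{thm:main}
Let $B$ and $B'$ each be of linear or negation type, with the conventions of
Section~\ref{sec:prelim}, and let $k,\ell$ be premise bounds. Then
$\IMP_k(B)\red\IMP_\ell(B')$ iff one of the following holds:
\begin{enumerate}\itemsep0pt
\item $B$ and $B'$ are both of linear type, and there is a constant $c$ with
$k(n)\le\ell(n^c)+c$ for all $n$;
\item $B$ is of negation type, and there is a constant $c$ with
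$k(n)\le c\cdot\ell(n^c)$ for all $n$.
\end{enumerate}
\end{theorem}

Two lemmas connect the theorem with Section~\ref{sec:poly}. A \emph{parity
map} consists of an $\AC$ function whose output is divided into blocks,
followed by taking the parity of each block. A parity map followed by one of
the explicit maps in Lemma~\ref{lem:save} or Lemma~\ref{lem:or}(1), for
constant $d$, is again a parity map, as one sees by multiplying out.

\begin{lemma}\label{lem:translate}
Let $B$ be of linear type (resp.\ of negation type).
\begin{enumerate}\itemsep0pt
\item A parity map reduces $\IMP_k(B)$ to $\SPAN$ on matrices with $k(n)+2$
rows (resp.\ to $\OR$ on $4k(n)$ bits).
\item Let $F$ be a parity map whose values are matrices with $r$ rows
(resp.\ vectors of $r$ bits), where $r\ge1$ may depend on the input length.
From $w$ one can compute in $\AC$ an instance of $\IMP(B)$ with $r$ premises
that is a yes-instance iff $F(w)\in\SPAN$ (resp.\ $F(w)\in\OR$).
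\end{enumerate}
\end{lemma}

\begin{proof}
Let $B$ be of linear type. Every connective is the sum of all its arguments
and a constant. Hence a formula is equivalent to
$c_0\oplus\bigoplus_jc_jx_j$, where $c_j$ is the parity of the number of
occurrences of $x_j$, and $c_0$ is the parity of the number of connectives
with constant term $1$. We index a variable by the position of its first
occurrence in the input. Associate the row $(1+c_0,c_1,\dots,c_n)$ with a
premise and the row $(c_0,c_1,\dots,c_n)$ with the conclusion. These rows
describe the linear system stating that the premises are true and the
conclusion is false. The system is unsolvable iff $(1,0,\dots,0)$ is in
their span. Placing this row first and filling up with zero rows proves~1.

For~2, choose $g\in B$ of arity at least two and variables $y,z,x_1,x_2,
\dots$ with names of equal length. Write $\alpha\circ\beta$ for
$g(\alpha,\beta,y,\dots,y)$. Then
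$(\alpha\circ\beta)\circ y\equiv\alpha\oplus\beta\oplus y$, because the
constants and the filling arguments cancel. Let $X=F(w)$. To build a formula
$\psi_i$, start with $z$. For every $j$ and every bit in the block with
parity $X_{ij}$, replace the current formula $\alpha$ by
$(\alpha\circ\beta)\circ y$, where $\beta$ is $x_j$ if the bit is $1$ and
$y$ otherwise. The shape of $\psi_i$ does not depend on these bits, so it
can be written down in $\AC$, and
\[
  \psi_i\equiv z\oplus\bigoplus_jX_{ij}(x_j\oplus y).
\]
Putting $\lambda_j:=x_j\oplus y$, we see that
$z,\psi_2,\dots,\psi_r\not\models\psi_1$ iff $X\lambda=\unitv_1$ is
solvable, that is, iff $X\notin\SPAN$.

Now let $B$ be of negation type, so that
$\neg\in B\subseteq\{0,1,\mathrm{id},\neg\}$. Every formula is a variable or
a constant preceded by unary connectives. Call the parity of the number of
its negations its \emph{sign}. Then $\Gamma\models\varphi$ iff
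$\varphi\equiv1$ or some premise satisfies one of three conditions: it is
equivalent to $0$; it has the same variable and sign as $\varphi$; or its
sign differs from that of the first premise with the same variable. These
are at most $3k(n)+1\le4k(n)$ conditions. Each is the conjunction of an
$\AC$ condition and a parity, and hence a parity of $\AC$-computable bits.
This proves~1.

For~2, the conclusion is $z$. The $i$th premise is $\neg z$, preceded by a
negation for each $1$ and a blank for each $0$ in the $i$th block. It is
equivalent to $z$ if the $i$th bit of $F(w)$ is $1$, and to $\neg z$
otherwise.
\end{proof}

The next lemma is the restriction argument of \cite{aar,aaipr}. We include
the proof for the form in which we need it.

\begin{lemma}\label{lem:restrict}
Let $(C_s)$ be a possibly non-uniform family of multi-output circuits over
$\{\land,\lor,\neg\}$ of constant depth and size $s^{O(1)}$. Suppose that
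the input of $C_s$ consists of $m\le s^2$ blocks of $s$ bits. Then there is
a constant $d\ge1$ such that for all large $s$ there is a map $\rho$ from
$\F^m$ to inputs with the following properties: the $i$th block of $\rho(y)$
has parity $y_i$, and $C_s\circ\rho$ is a degree-$d$ map.
\end{lemma}

\begin{proof}
Let the depth be at most $h$ and the size at most $s^c$. Put
$p:=s^{-1/(2h)}$ and $d:=2h(c+1)$, and apply $h$ successive random
restrictions with parameter $p$. If the inputs of a gate have decision trees
of depth at most $d$, then the gate is given by a CNF or DNF of width $d$.
By the switching lemma, applied level by level, all gates end up with
decision trees of depth at most $d$, except with probability at most
$s^c(c_0pd)^d=O(1/s)$.

Each variable stays free with probability $s^{-1/2}$. So every block keeps a
free variable, except with probability at most $s^2\exp(-\sqrt{s})$. Choose
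a restriction with both properties, and extend it until exactly one variable
is free in each block. Replace this variable by $y_i$ or $1+y_i$ so that the
block has parity $y_i$. The claim follows, since a decision tree of depth
$d$ computes a polynomial of degree at most $d$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Assume first that condition~1 holds, with an integer $c$. By
Lemma~\ref{lem:translate}(1), a parity map reduces $\IMP_k(B)$ to $\SPAN$ on
matrices with $\ell(n^c)+c+2$ rows. Lemma~\ref{lem:save} with $d=c+3$ lowers
the number of rows to $\ell(n^c)$. Lemma~\ref{lem:translate}(2) then gives
an instance over $B'$ with $\ell(n^c)$ premises, which we pad to length at
least $n^c$. Under condition~2 we proceed in the same way, starting with
$\OR$ on $4c\cdot\ell(n^c)$ bits and using Lemma~\ref{lem:or}(1) with
$d=4c$.

Conversely, suppose that $\IMP_k(B)\red\IMP_\ell(B')$. Let $\Pi_s$ be
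$\SPAN$ on $k(s)\times s$ matrices if $B$ is of linear type, and $\OR$ on
$k(s)$ bits otherwise. Encode each input bit of $\Pi_s$ as the parity of a
block of $s$ bits. Lemma~\ref{lem:translate}(2) turns these blocks into an
instance with $k(s)$ premises. After padding to length at least $s$, this is
an instance of $\IMP_k(B)$. Apply the assumed reduction, whose output has
length at most $s^c$ for some constant $c$, and then the parity map of
Lemma~\ref{lem:translate}(1) for $B'$.

Except for the final parities, this computation satisfies the assumptions of
Lemma~\ref{lem:restrict}, and taking parities does not increase degrees. So
there is a constant $d$ such that, for all large $s$, $\Pi_s$ has a
degree-$d$ reduction to $\SPAN$ on matrices with $\ell(s^c)+2$ rows if $B'$
is of linear type, and to $\OR$ on $4\ell(s^c)$ bits otherwise. There are
three cases.

\begin{description}\itemsep0pt
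\item[$B$ and $B'$ are of linear type:] For large $n$, let $s:=n^{d+4}$ and
$q:=\ell(s^c)+2$. If $q>n$, then $k(n)<q$. Otherwise
$s\ge d(2d+6)^{d+1}q^{d+3}$, and Theorem~\ref{thm:span} gives
$k(n)\le k(s)\le q+d-1$. In both cases
$k(n)\le\ell(n^{c(d+4)})+d+1$.
\item[$B$ is of negation type:] Lemma~\ref{lem:or}(2) gives
$k(s)\le4d\cdot\ell(s^c)$ for all large $s$.
\item[Only $B$ is of linear type:] Lemma~\ref{lem:or}(3) gives $s\le d$ for
all large $s$, which is impossible.
\end{description}
Enlarging the constant takes care of the finitely many remaining input
lengths.
\end{proof}

For instance, the bounds $j\lceil\log\log n\rceil$, $j=1,2,\dots$, give a
strictly increasing chain of degrees for linear type and a single degree for
negation type. The theorem also locates the two ends of the hierarchy and
compares the problems studied in \cite{bmtv}.

\begin{corollary}\label{cor:ends}
Let $B$ be of linear type, $B'$ of negation type, and $k$ a premise bound.
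\begin{enumerate}\itemsep0pt
\item $\IMP_k(B)\eqv\IMP'(B)$ iff $k$ is bounded.
\item $\IMP_k(B)$ is $\PL$-complete iff it is $\ACP$-hard iff
$k(n)\ge n^\epsilon$ for some $\epsilon>0$ and all large $n$.
\item $\IMP'(B')\eqv\MOD_2$. The problems $\IMP'(B)$ and $\IMP(B')$ lie
strictly above $\MOD_2$ and are incomparable.
\end{enumerate}
\end{corollary}

\begin{proof}
Claim~1 is immediate. If $k(n)\ge n^\epsilon$ for large $n$, then
$\IMP_k(B)\eqv\IMP(B)$, which is $\PL$-complete \cite{bmtv} and hence
$\ACP$-hard. If $\IMP_k(B)$ is $\ACP$-hard, then $\IMP(B')\in\ACP$ reduces to
it. So $n\le c\cdot k(n^c)$ for some $c$, and monotonicity gives
$k(n)\ge\lfloor n^{1/c}\rfloor/c$. This proves~2.

For~3, Lemmas~\ref{lem:translate}(1) and~\ref{lem:or}(1) reduce $\IMP'(B')$
to a single parity, and Lemma~\ref{lem:translate}(2) gives the converse
reduction. The rest follows from Theorem~\ref{thm:main}.
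\end{proof}

In particular, the equivalence of $\IMP(B')$ and $\IMP'(B')$ stated in
\cite{bmtv} holds for constant-depth Turing reductions, but not for $\red$.

\section{The Complexity of Polylogarithmically Many Premises}

We now determine how far the $\ACP$ upper bound for a single premise
extends.

\begin{theorem}\label{thm:polylog}
Let $B$ be of linear type, with the conventions of
Section~\ref{sec:prelim}, and let $k$ be a premise bound.
\begin{enumerate}\itemsep0pt
\item If $k(n)\le(\log n)^{O(1)}$, then $\IMP_k(B)\in\ACP$.
\item If $\IMP_k(B)\red A$, where the language $A$ has polynomial-size
circuits of constant depth $h$ over $\{\land,\lor,\neg,\oplus\}$, then
$k(n)=O((\log n)^{2h+4})$.
\end{enumerate}
In particular, $\IMP_k(B)\in\ACP$ iff $k(n)\le(\log n)^{O(1)}$.
\end{theorem}

For the first part, the relevant matrix has few rows but many columns, and
we compress the columns with an idea from Mulmuley's rank algorithm
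\cite{mulmuley}. The point of the second part is that the exponent does not
depend on the depth of the reduction.

\begin{proof}
For~1, Lemma~\ref{lem:translate} leaves us with deciding $X\in\SPAN$ for an
$r\times s$ matrix $X$ with $r\le(\log n)^{O(1)}$ and $s=n+1$. Let $K$ be
the smallest of the fields
$\F[\theta]/(\theta^{2\cdot3^i}+\theta^{3^i}+1)$ with $|K|>rs$. Then
$|K|=n^{O(1)}$. Healy and Viola \cite{hv} show that in these fields, powers
with $t$-bit exponents are computed by uniform constant-depth circuits with
$\oplus$-gates of size polynomial in $\log|K|$ and $2^t$. So we can compute
in $\ACP$, for all $\alpha\in K$, the $r\times r$ matrices
\[
  Y_\alpha:=X\cdot\operatorname{diag}(\alpha,\alpha^2,\dots,\alpha^s)
  \cdot X^{\mathsf T}.
\]
Writing out the entries, we also regard $Y_\alpha$ as a matrix over $\F$
with $r$ rows and $r\log|K|$ columns.

We claim that $X\in\SPAN$ iff $Y_\alpha\in\SPAN$ for all $\alpha$. Clearly
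$bX=0$ implies $bY_\alpha=0$. Let $I$ index a basis of the rows of $X$. By
the Cauchy--Binet formula, the principal minor of $Y_\alpha$ on $I$ equals
$\sum_J\alpha^{\sum_{j\in J}j}$, where $J$ ranges over the column bases of
the submatrix of $X$ with rows $I$. The column weights $j$ are distinct, so
the basis of least weight is unique. Hence this minor is a nonzero
polynomial in $\alpha$ of degree at most $rs$, and some $\alpha\in K$ is not
a root. For this $\alpha$, the rows $I$ of $Y_\alpha$ are independent over
$K$ and thus over $\F$. Then $X$ and $Y_\alpha$ have the same left kernel
over $\F$, which proves the claim.

Each $Y_\alpha$ has $(\log n)^{O(1)}$ bits. Moreover $\SPAN\in\PL$, since
solvability of linear systems over $\F$ is in $\PL$ \cite{bdhm}. Thus
whether $Y_\alpha\in\SPAN$ is an entry of a power $M^t$ over $\F$, where $M$
is the adjacency matrix of a configuration graph. This matrix is computable
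from $Y_\alpha$ in $\AC$, and both $t$ and its dimension $D$ are
$(\log n)^{O(1)}$. An entry of a product of at most
$L:=\lceil\sqrt{\log n}\,\rceil$ matrices of dimension $D$ is a parity of at
most $D^L=n^{o(1)}$ conjunctions. A constant number of layers of such
products computes $M^t$.

For~2, we may assume that $k$ is unbounded. Let $s$ be large and
$m:=\lfloor(k(s)-1)/3\rfloor$. For $y\in\{0,1\}^m$, consider the graph on
$\{0,\dots,m\}\times\mathbb{Z}_3$ that joins $(i-1,j)$ to $(i,j+y_i)$ for
all $1\le i\le m$ and $j\in\mathbb{Z}_3$. Let $X(y)$ be the matrix whose
first row is the incidence vector of $\{(0,0),(m,0)\}$ and whose other rows
are the incidence vectors of the $3m$ edges. Its entries are affine
functions of $y$. It lies in $\SPAN$ iff $(0,0)$ and $(m,0)$ are connected,
that is, iff $3$ divides $\sum_iy_i$.

Encode each $y_i$ as the parity of $s$ bits. Lemma~\ref{lem:translate}(2)
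turns $X(y)$ into an instance with $3m+1\le k(s)$ premises. Pad it to length
at least $s$ and apply the reduction to $A$. By Lemma~\ref{lem:restrict},
there is a map $P$ of constant degree with $s^{O(1)}$ coordinates such that
$P(y)\in A$ iff $3$ divides $\sum_iy_i$. Each coordinate of $P$ is a parity
of $s^{O(1)}$ conjunctions. Divisibility by $3$ is therefore decided by a
circuit of depth $h+2$ and size $s^{O(1)}$. Smolensky's theorem gives
$m^{1/(2h+4)}=O(\log s)$.
\end{proof}

This settles the remark in \cite{bmtv} about complete problems.

\begin{corollary}\label{cor:nocomplete}
$\ACP$ has no complete problem under $\AC$ many-one reductions, even if
non-uniform reductions are allowed.
\end{corollary}

\begin{proof}
Let $A\in\ACP$ have circuits of depth $h$, and let
$k(n):=\lceil\log n\rceil^{2h+5}$. By Theorem~\ref{thm:polylog}(1), some
language in $\ACP$ agrees with $\IMP_k(\{\oplus\})$ on all its instances.
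By Theorem~\ref{thm:polylog}(2), whose proof does not use uniformity of the
reduction, this language does not reduce to $A$.
\end{proof}

\section{Conclusion}

Under the conventions of Section~\ref{sec:prelim}, we determined all $\AC$
many-one reducibilities between bounded-premise implication problems in
those fragments of Post's lattice where the number of premises matters. Up
to padding, the degree of such a problem fixes this number within an
additive constant for linear type, and within a constant factor for negation
type. For linear type, the problem is in $\ACP$ exactly up to
polylogarithmic bounds, and it is $\PL$-complete exactly from bounds
$n^\epsilon$ on. The cases inside $\ACP$ are all equivalent to $\MOD_2$
under constant-depth Turing reductions, yet they form infinitely many
many-one degrees with no upper bound in $\ACP$.

We have not determined how small the number $s$ of columns in
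Theorem~\ref{thm:span} can be. We also leave open the Turing degrees of
$\IMP_k(B)$ for linear type and bounds between the two thresholds.

\end{document}
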